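# Minimax Rates for Federated Bilevel Optimization under Unequal and Time-Varying System Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated bilevel optimization, clients miss rounds and complete different numbers of local iterations. The guarantee for ASFBO requires these numbers to be comparable, and its error after $T$ rounds is of order $T^{-1/2}$. Under the same assumptions on the objectives and oracles, we determine the minimax cost of system heterogeneity. The local counts may follow any joint law with positive means and finite variances, and this law may change between long phases. We assign each law an *effective throughput* $S$, an explicit rank-weighted mean of the clients' speeds. For large $T$, the optimal expected squared hypergradient norm is $\Theta((\sum_t S^{(t)})^{-4/7})$. There are no logarithmic factors, and the constants do not depend on the number, weights or speeds of the clients. With $n$ clients, $S$ can exceed the harmonic throughput of earlier analyses by a factor of order $\sqrt n$. The upper bound is attained by MWFBO, a single-loop method with client-dependent averaging windows. The lower bound holds for all randomized algorithms.

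## 1 Introduction

Federated bilevel optimization (FBO) models hyperparameter tuning and representation learning on distributed data. Besides holding different data, the clients work at different speeds. The paper [ASFBO], building on Yang et al. (2023), treats both kinds of heterogeneity. When $P$ of $n$ clients are sampled per round and take $\bar\tau$ local iterations on average, its main theorem bounds the squared hypergradient norm by

$$
O\Big(\frac1{\sqrt{P\bar\tau T}}+\theta\sqrt{\frac{\bar\tau}{PT}}+\frac1{\bar\tau T}\Big),\qquad \theta=\frac{n-P}{n-1}. \tag{1}
$$

Its Assumptions 6–8 keep every local count within a constant factor of $\bar\tau$ and every weight within a constant factor of $1/n$. The bound therefore leaves open what should replace $P\bar\tau$ when some clients are much slower than others, or when speeds change over time.

We answer this question. Let client $i$ have weight $p_i$ and complete $\nu_i$ iterations per round in expectation. Order the costs $c_i=p_i/\nu_i$ so that $c_1\ge\dots\ge c_n$, and put $Q_i=p_1+\dots+p_i$, with $Q_0=0$. The **effective throughput** is

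$$
S(\nu)=\Big[\sum_{i=1}^n\big(Q_i^{6/5}-Q_{i-1}^{6/5}\big)\,c_i^{4/5}\Big]^{-5/4}. \tag{2}
$$

For equal weights and counts, $S=P\bar\tau$. Earlier methods for unequal speeds depend instead on the harmonic throughput $S_{\rm h}=(\sum_i p_i^2/\nu_i)^{-1}$, which is at most $S$.

**Table 1:** Leading term, as $\epsilon\to0$, of the rounds needed for $\mathbb E\|\nabla\Phi\|^2\le\epsilon$ under a fixed law of local counts.

| Method | Problem | Local counts | Rounds |
|---|---|---|---|
| ShroFBO, ASFBO | bilevel | comparable | $(1/\bar\tau+\theta^2\bar\tau)\,\epsilon^{-2}/P$ |
| Malenia SGD | single-level, Lipschitz gradient | unequal | $\epsilon^{-2}/S_{\rm h}$ |
| Malenia NIGT | single-level, Lipschitz Hessian | unequal | $\epsilon^{-7/4}/S_{\rm h}$ |
| **MWFBO (Theorem 1)** | bilevel | any joint law | $\epsilon^{-7/4}/S$ |
| **Lower bound (Theorem 2)** | bilevel | any joint law | $\epsilon^{-7/4}/S$ |

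### 1.1 Main Contributions

- **Upper bound.** MWFBO needs no comparability of counts or weights. In the setting of (1), its error is $O\big((P\bar\tau T)^{-4/7}+(\theta/(PT))^{4/7}+1/T\big)$.
- **Lower bound.** The dependence on (2) is optimal up to a constant for every law of local counts, even with unlimited communication.
- **Time-varying speeds.** Under slow changes, the rate is governed by $\sum_tS(\nu^{(t)})$. Under fast periodic changes, it is governed by $S(\sum_t\nu^{(t)})$. The ratio of these quantities can be arbitrarily large.

## 2 Related Works

**Federated bilevel optimization:** FedNest (Tarzanagh et al., 2022), FedMBO (Huang et al., 2023), SimFBO/ShroFBO (Yang et al., 2023) and ASFBO need order $\epsilon^{-2}$ samples. Li et al. (2023) obtain $\epsilon^{-3/2}$ when individual samples are smooth, which we do not assume. Recent work treats first-order oracles (Y. Zhang et al., 2026) and nonconvex lower levels (X. Zhang et al., 2026). Our three-variable formulation follows Dagréou et al. (2022) and Yang et al. (2023).

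**System heterogeneity:** Wang et al. (2020) correct the bias caused by unequal local counts. Tyurin & Richtárik (2023) prove that harmonic throughput, attained by Malenia SGD, is optimal when only the average objective is assumed smooth. Tyurin (2025) extends this theory to changing speeds. The same dependence appears in Mahran et al. (2026) and Tyurin (2026). The closest upper bound to ours is Malenia NIGT (Tyurin et al., 2025). We improve on harmonic throughput by using the smoothness of each client: a group of small weight contributes a slowly changing gradient. This is in the spirit of gradient sliding (Lan, 2016).

**Techniques:** The exponent $7/4$ is known in single-level optimization (Fang et al., 2019; Cutkosky & Mehta, 2020). We use implicit gradient transport (Arnold et al., 2019), the normalized steps of Cutkosky & Mehta, and control variates (Mishchenko et al., 2019; Karimireddy et al., 2020). Our residual filter is a form of twicing (Tukey, 1977), analyzed by a Littlewood–Paley argument.

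Chains, random rotations, soft projections and Bernoulli oracles come from Carmon et al. (2020) and Arjevani et al. (2023). Chen et al. (2026) also represent a reusable sample by a table of random coefficients. The multiscale estimator and the multiscale gates that yield (2) are the new ingredients here.

## 3 Preliminary

### 3.1 Federated Bilevel Optimization

Let $p_i>0$ with $\sum_ip_i=1$, and write $p_{\min}=\min_ip_i$, $F=\sum_ip_if_i$ and $G=\sum_ip_ig_i$. The problem is

$$
\min_x\ \Phi(x)=F(x,y^*(x)),\qquad y^*(x)=\arg\min_yG(x,y).
$$

### 3.2 Federated Hypergradient Estimation

For $w=(x,y,z)$, define

$$
H_i(w)=\big(\nabla_xf_i-\nabla^2_{xy}g_i\,z,\ \ \nabla_yg_i,\ \ \nabla^2_{yy}g_i\,z-\nabla_yf_i\big),\qquad H=\sum_ip_iH_i .
$$

Let $z^*(x)=[\nabla^2_{yy}G]^{-1}\nabla_yF$, evaluated at $(x,y^*(x))$. Then $H(x,y^*,z^*)=(\nabla\Phi(x),0,0)$. One *call*, or local iteration, evaluates the stochastic derivatives of a client at one point. It provides an unbiased estimate $H_i(w;\xi)$.

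### 3.3 System Heterogeneity

In round $t$, client $i$ can make $\tau_i^{(t)}\in\{0,1,2,\dots\}$ calls, where zero means absence. The vectors $\tau^{(t)}$ are independent across rounds and independent of the samples. Their coordinates may be arbitrarily dependent.

The $T$ rounds form consecutive **phases** $a=1,\dots,A$ of lengths $T_a$. Within a phase, the law of $\tau^{(t)}$ is fixed, with positive means $\nu_i$ and finite variances. Let $S_a$ be its effective throughput, and let $\omega_a$ be the largest eigenvalue of the covariance matrix of $(\sqrt{p_i}\,\tau_i/\nu_i)_i$. We drop the index $a$ when the phase is fixed. For any vectors $b_i$,

$$
\mathbb E\Big\|\sum_ip_i\Big(\frac{\tau_i}{\nu_i}-1\Big)b_i\Big\|^2\le\omega\sum_ip_i\|b_i\|^2,\qquad \operatorname{Var}\Big(\frac{\tau_i}{\nu_i}\Big)\le\frac{\omega}{p_i}. \tag{3}
$$

If $P$ clients are sampled uniformly without replacement and each has a fixed local count, then $\omega\le\theta n\max_ip_i/P$.

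## 4 MWFBO: A Multi-Window Federated Bilevel Optimization Framework

### 4.1 Phases and Windows

The method knows the phase lengths, the means and $\omega_a$. Given $\epsilon\in(0,1]$, set

$$
\underline W_a=1+\frac{\omega_a}{\max\{\epsilon,p_{\min}\}},\qquad N_a=\underline W_a+\frac1{S_a\epsilon},\qquad R_a=\frac{N_a}{\epsilon^{3/4}}+\frac{\sqrt{1+\omega_aN_a}}{\epsilon}. \tag{4}
$$

Let $\Sigma=\sum_aT_a/R_a$. The step length in phase $a$ is $\eta_a=1/(\Sigma R_a\sqrt\epsilon)$. The window $W_i$ of client $i$ in that phase is the least power of two with

$$
W_i\ge\max\Big\{\underline W,\ \frac1{S\epsilon}\Big(\frac{Sc_i}{Q_i}\Big)^{1/5}\Big\}. \tag{5}
$$

### 4.2 Client-Side Local Aggregation

When queried at a point $u$, client $i$ uses its $\tau_i$ calls, with fresh samples, to form

$$
Y_i=\bar H_i+\frac1{\nu_i}\sum_{k=1}^{\tau_i}\big(H_i(u;\xi_k)-\bar H_i\big). \tag{6}
$$

The control variate $\bar H_i$ is also stored at the server, so an absent client sends nothing. If $\epsilon\ge p_{\min}$, it stays at zero. Otherwise it is updated after each round by $\bar H_i\leftarrow\bar H_i+(Y_i-\bar H_i)/\underline W$.

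### 4.3 Server-Side Global Aggregation and Update

Let $\mathcal P_r$ be the projection onto the ball of radius $r=L_f/\mu_g$. Let $\beta\in(0,1]$ be the constant of Lemma 4.

**Algorithm 1 (MWFBO).** Start at $(x^{(0)},y^{(0)},0)$. At the start of each phase, set $w_{-1}=w_0$ to the current point, put $J=\lfloor T_a/4\rfloor$, and reset all $\bar H_i$, $m_W$ and $d_W$ to zero. For $t=0,\dots,2J-1$:

1. In one round, query client $i$ at $u_{i,t}=w_t+W_i\mathbf 1\{\eta W_i\le1\}(w_t-w_{t-1})$. For each window $W$, form $U_{W,t}=\sum_{i:W_i=W}p_iY_i$.
2. In a second round, query at $w_t$ and form $U'_{W,t}$ in the same way.
3. Compute
$$
m_{W,t}=\frac{Wm_{W,t-1}+U_{W,t}}{1+W},\quad d_{W,t}=\frac{Wd_{W,t-1}+U'_{W,t}-m_{W,t}}{1+W},\quad h_t=\sum_W(m_{W,t}+d_{W,t}).
$$
4. If $t<J$, keep $w_{t+1}=w_t$. Otherwise take a *moving step*: with $\hat h=h_t/\|h_t\|$, or $\hat h=0$ if $h_t=0$, set
$$
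w_{t+1}=\big(x_t-\beta\eta\hat h_x,\ \ y_t-\eta\hat h_y,\ \ \mathcal P_r(z_t-\eta\hat h_z)\big).
$$

**Output.** Let $\langle\cdot\rangle$ denote the average over the moving steps of all phases, weighted by step length. Among the moving steps with $\|h_t\|\le2\langle\|h\|\rangle$, draw one with probability proportional to its step length. Return its $x_t$ as $\hat x$.

The correction $d_W$ makes the biases of different windows nearly orthogonal over time. This is what removes logarithmic losses.

## 5 Theoretical Analysis

### 5.1 Definitions and Assumptions

The following conditions are implied by Assumptions 1–5 of [ASFBO].

**Assumption 1 (Regularity).** Each $g_i(x,\cdot)$ is $\mu_g$-strongly convex, and each $f_i$ is $L_f$-Lipschitz. The gradients of $f_i$ and $g_i$ are $L_1$-Lipschitz, their Hessians are $L_2$-Lipschitz, and $\nabla^3g_i$ is $L_3$-Lipschitz.

**Assumption 2 (Noise).** The estimates of $\nabla f_i$, $\nabla g_i$ and $\nabla^2g_i$ are unbiased, with variances at most $\sigma_f^2$, $\sigma_g^2$ and $\sigma_{gg}^2$.

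**Assumption 3 (Data Heterogeneity).** For all $x$, $\sum_ip_i\|\nabla_yg_i(x,y^*(x))\|^2\le\sigma_{gh}^2$.

As usual, the initial gap is finite: $\Phi(x^{(0)})-\inf\Phi+\|y^{(0)}-y^*(x^{(0)})\|^2\le\Delta$. In the upper bounds, $C$ and $c$ denote positive constants that depend only on $\Delta$ and the constants in Assumptions 1–3.

**Definition 1 (Admissible Algorithm).** An admissible algorithm is any randomized procedure that respects the call budgets $\tau_i^{(t)}$. It may know all budgets in advance. Each call may depend on all earlier answers of all clients and may reuse an earlier sample of the same client.

### 5.2 Convergence and Complexity Analysis

**Theorem 1 (Convergence of MWFBO).** *Let Assumptions 1–3 hold. Suppose that $\sum_aT_a/R_a\ge1$ and that every phase satisfies*

$$
T_a\ge4+\frac{\omega_a}{\epsilon}+N_a\min\Big\{\epsilon^{-3/4},\ \frac{32\log(1/\epsilon)}{\sqrt{p_{\min}}}\Big\}. \tag{7}
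$$

*Then $\mathbb E\|\nabla\Phi(\hat x)\|^2\le C\epsilon$. For a single phase, both conditions hold when $T\ge3R_1$.*

**Theorem 2 (Lower Bound).** *Fix weights and a schedule as in Section 3.3. Put $\mathcal S=\sum_aT_aS_a$ and $M=\lceil\sqrt{2/p_{\min}}\rceil$. Suppose that*

$$
\mathcal S\ge M^7,\qquad AM\log(8A)\le\mathcal S^{3/7},\qquad\sum_a\frac{\omega_a}{T_a}\le\frac{p_{\min}}8. \tag{8}
$$

*For every admissible algorithm, there is an instance with $\mu_g=L_f=L_1=L_2=L_3=\sigma_f=\Delta=1$ and identical noiseless $g_i$ on which*

$$
\mathbb E\|\nabla\Phi(\hat x)\|^2\ge c\,\mathcal S^{-4/7}.
$$

*Here $c>0$ is an absolute constant.*

**Corollary 1 (A Single Law).** *For one phase and every $T$, one can guarantee*

$$
\mathbb E\|\nabla\Phi(\hat x)\|^2\le C\Big[(ST)^{-4/7}+(\omega/T)^{4/7}+1/T\Big]. \tag{9}
$$

In the setting of (1), $S\asymp P\bar\tau$ and $\omega\lesssim\theta/P$. The step-size conditions (160)–(161) of [ASFBO] require $T\gtrsim P\bar\tau$, so (1) is at least of order $1/T$. Its first two terms also sum to at least $2\sqrt{\theta/(PT)}$. Hence (9) is never of larger order than (1), and it decays strictly faster in $T$.

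**Corollary 2 (Minimax Rates).** *Fix the weights, a finite family of laws, and the problem constants of Theorem 2. Let $\nu^{(t)}=\mathbb E\tau^{(t)}$. For all sufficiently large $T$, the following hold for schedules built from this family.*

*(a) If every phase lasts at least $T^{3/5}$ rounds, the minimax value of $\mathbb E\|\nabla\Phi(\hat x)\|^2$ is $\Theta\big([\sum_tS(\nu^{(t)})]^{-4/7}\big)$.*

*(b) If the laws repeat with a period that divides $T$ and is at most $T^{2/5}$, it is $\Theta\big([S(\sum_t\nu^{(t)})]^{-4/7}\big)$.*

*The constants in $\Theta$ are absolute. Only the threshold on $T$ depends on the weights and the family.*

Summation by parts gives

$$
S^{-4/5}=\int_0^\infty\Big(\sum_{i:\,c_i^{4/5}>v}p_i\Big)^{6/5}dv. \tag{10}
$$

The right side is at most $\sum_ip_ic_i^{4/5}\le(\sum_ip_ic_i)^{4/5}$, so $S\ge S_{\rm h}$. Two examples with equal weights show the size of the effects.

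- **Persistent stragglers.** A fraction $\delta\le1/2$ of the clients take one step per round, and the rest take $\tau\ge\delta^{-3/2}$ steps. The total throughput is of order $n\tau$, while $S_{\rm h}\asymp n/\delta$ and $S\asymp n\delta^{-3/2}$. With one straggler, $S/S_{\rm h}\asymp\sqrt n$.
- **Alternating stragglers.** Two clients take $1$ and $\tau$ steps and exchange roles at regular intervals. The optimal error is $\Theta((\tau T)^{-4/7})$ under fast exchanges and $\Theta(T^{-4/7})$ under slow exchanges. Each client does the same total work in both cases.

## 6 Conclusion

The effective throughput (2) gives the leading-order cost of partial participation and unequal local counts in FBO. We do not claim that the lower-order terms of (4), or the dependence on the condition number, are optimal. The method uses the statistics of the schedule, and the lower bound uses high dimension. Switching speeds between the two regimes of Corollary 2 remain open.

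# Supplementary material

## A Analysis of the Upper Bound

### A.1 Properties of the Optimization Objectives

We use the following standard facts (Ghadimi & Wang, 2018; Yang et al., 2023). Under Assumption 1, the maps $y^*$, $z^*$ and $\nabla\Phi$ are $C$-Lipschitz, $\|z^*\|\le r$, and $\|\nabla\Phi\|\le C$. Write $\tilde y=y-y^*(x)$ and $\tilde z=z-z^*(x)$.

Every query lies within distance $\min\{1,\eta W_i\}$ of $w_t$, and hence in the convex set $\{\|z\|\le r+1\}$. On this set, Assumptions 1–3 and the product rule show that $H_i$ and its Jacobian are $C$-Lipschitz, and that

$$
\mathbb E\|H_i(w;\xi)-H_i(w)\|^2\le C,\qquad\sum_ip_i\|H_i(w)\|^2\le C(1+\|\tilde y\|^2). \tag{11}
$$

In every phase, $\|w_{t+1}-w_t\|\le\eta$. Since $\Sigma\ge1$, definition (4) gives

$$
\eta N\le\epsilon^{1/4},\qquad\eta^2(1+\omega N)\le\epsilon. \tag{12}
$$

Let $B=1+\mathbb E\max_t\|\tilde y_t\|^2$, with the maximum over all phases. This is finite because the path has bounded length.

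### A.2 Properties of the Windows

**Lemma 1 (Window Sums).** *Let $\pi_W=\sum_{i:W_i=W}p_i$. Then*

$$
\sum_i\frac{p_ic_i}{W_i}\le\epsilon,\qquad\sum_W\pi_W^2W^4\le32N^4,\qquad\sum_ip_iW_i^{4/3}\le4N^{4/3},\qquad\sum_ip_iW_i\le3N.
$$

*Proof.* Put $b_i=p_iQ_i^{1/5}(Sc_i)^{4/5}$. Since $p_iQ_i^{1/5}\le Q_i^{6/5}-Q_{i-1}^{6/5}$, we have $\sum_ib_i\le1$. By (5),

$$
p_ic_i/W_i\le\epsilon b_i,\qquad p_iQ_iW_i^4\le16\big(p_i\underline W^4+(S\epsilon)^{-4}b_i\big).
$$

Summing gives the first claim and $\sum_ip_iQ_iW_i^4\le16N^4$. The second claim follows from $\pi_W^2\le2\sum_{i:W_i=W}p_iQ_i$.

Next, $\sum_ip_iQ_i^{-1/2}\le\int_0^1v^{-1/2}dv=2$. Hölder's inequality gives $\sum_ip_iW_i^{4/3}\le(16N^4)^{1/3}2^{2/3}=4N^{4/3}$. Jensen's inequality gives the last claim. ∎

### A.3 Properties of Aggregated Gradients

Index the rounds used in a phase by $k=0,\dots,4J-1$. Let $u_i^k$ and $\bar H_i^k$ be the query point and control variate in round $k$. Define

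$$
v_{i,k}=p_ic_i+\omega p_i\,\mathbb E\|H_i(u_i^k)-\bar H_i^k\|^2.
$$

**Lemma 2 (Variance of the Reports).** *The errors $\zeta_i^k=p_i(Y_i^k-H_i(u_i^k))$ have mean zero given the earlier rounds. For deterministic scalars $\kappa_i$,*

$$
\mathbb E\Big\|\sum_i\kappa_i\zeta_i^k\Big\|^2\le C\sum_i\kappa_i^2v_{i,k}.
$$

*Moreover, $\frac1J\sum_{k,i}v_{i,k}/W_i\le CB\epsilon$.*

*Proof.* By (6),

$$
Y_i-H_i(u)=\frac1{\nu_i}\sum_{l\le\tau_i}\big(H_i(u;\xi_l)-H_i(u)\big)+\Big(\frac{\tau_i}{\nu_i}-1\Big)\big(H_i(u)-\bar H_i\big).
$$

Given the past and $\tau$, the sample errors are independent and centered. So (3) and (11) prove the mean-zero property and the first inequality.

In the last claim, the terms $p_ic_i$ contribute at most $4\epsilon$ by Lemma 1. We bound the other terms in two cases.

If $\epsilon\ge p_{\min}$, then $\bar H_i=0$ and $\omega/W_i\le\epsilon$. Also $\|H_i(u_i^k)\|\le\|H_i(w_{\lfloor k/2\rfloor})\|+C$. The claim follows from (11).

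If $\epsilon<p_{\min}$, put $\alpha=\tau_i/(\nu_i\underline W)$ and $b^k=H_i(w_{\lfloor k/2\rfloor})$. The update reads

$$
\bar H_i^{k+1}=(1-\alpha)\bar H_i^k+\alpha H_i(u_i^k)+\text{noise}.
$$

The noise is centered given the past and $\tau$, and its variance is at most $C/(\nu_i\underline W^2)$. By (3), $\mathbb E\alpha^2\le\mathbb E\alpha=1/\underline W$. We apply the identity

$$
\|(1-\alpha)X+\alpha X'\|^2=(1-\alpha)\|X\|^2+\alpha\|X'\|^2-\alpha(1-\alpha)\|X-X'\|^2
$$

with $X=\bar H_i^k-b^k$ and $X'=H_i(u_i^k)-b^k$, both independent of $\alpha$. Writing $D_k=\mathbb E\|\bar H_i^k-b^k\|^2$, we obtain

$$
\mathbb E\|\bar H_i^{k+1}-b^k\|^2\le\Big(1-\frac1{\underline W}\Big)D_k+\frac{C\eta^2W_i^2}{\underline W}+\frac C{\nu_i\underline W^2}.
$$

Now use $\|b^{k+1}-b^k\|\le C\eta$, Young's inequality with parameter $1/(2\underline W)$, and $\underline W\le W_i$. Iterating gives

$$
D_k\le\Big(1-\frac1{2\underline W}\Big)^k\mathbb E\|H_i(w_0)\|^2+C\eta^2W_i^2+\frac C{\nu_i\underline W}.
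$$

We also have $\mathbb E\|H_i(u_i^k)-\bar H_i^k\|^2\le2D_k+C\eta^2W_i^2$ and $\omega/\underline W\le p_i$. The remaining contribution is therefore at most

$$
C\Big(\frac{\omega B}J+\omega\eta^2\sum_ip_iW_i+\sum_i\frac{p_ic_i}{W_i}\Big).
$$

This is at most $CB\epsilon$ by Lemma 1, (12), and $J\ge T_a/8\ge\omega/(8\epsilon)$. ∎

**Lemma 3 (Tracking Error).** *Let $e_t=h_t-H(w_t)$. In each phase, $\frac1J\sum_{t=J}^{2J-1}\mathbb E\|e_t\|^2\le CB\epsilon$.*

*Proof.* For $t\ge0$, define

$$
X_{W,t}=\sum_{i:W_i=W}p_iH_i(w_t),
$$

$$
r_{W,t}=\sum_{i:W_i=W}p_i\big[H_i(u_{i,t})-H_i(w_t)-W\big(H_i(w_t)-H_i(w_{t-1})\big)\big].
$$

If $\eta W\le1$, Taylor expansion at $w_t$ gives $\|r_{W,t}\|\le C\pi_W\eta^2W^2$. If $\eta W>1$, Lipschitz continuity gives $\|r_{W,t}\|\le C\pi_W\eta W$, so the same bound holds.

Let $\mathsf D$ be the one-step delay on sequences that vanish at negative times. Set

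$$
\mathsf A_W=(1+W(1-\mathsf D))^{-1},\qquad\mathsf K_W=(1-\mathsf A_W)\mathsf A_W.
$$

Then $m_W=\mathsf A_WU_W$ and $d_W=\mathsf A_W(U'_W-m_W)$. Let $\zeta_W$ and $\zeta'_W$ be the sums of the errors of Lemma 2 over the group, in the two rounds of a step. With $\delta_0$ the unit impulse,

$$
U_W=\mathsf A_W^{-1}X_W+r_W+\zeta_W-WX_{W,0}\delta_0,\qquad U'_W=X_W+\zeta'_W.
$$

It follows that

$$
e=\sum_W\mathsf K_Wr_W+\sum_W(\mathsf K_W\zeta_W+\mathsf A_W\zeta'_W)-\sum_W(W\mathsf K_W\delta_0)X_{W,0}. \tag{13}
$$

*Bias.* At any frequency, the symbol $\varsigma$ of $1-\mathsf D$ has nonnegative real part. The symbol of $\mathsf K_W$ therefore satisfies

$$
\Big|\frac{W\varsigma}{(1+W\varsigma)^2}\Big|\le\frac{W|\varsigma|}{1+W^2|\varsigma|^2}\le\min\Big\{W|\varsigma|,\frac1{W|\varsigma|}\Big\}.
$$

The squares of these bounds sum to at most $8/3$ over the powers of two. The filters are causal, so we may set $r_{W,t}=0$ for $t\ge2J$. Cauchy–Schwarz in $W$ and Parseval's identity give, on every sample path,

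$$
\sum_t\Big\|\sum_W(\mathsf K_Wr_W)_t\Big\|^2\le\frac83\sum_{W,t}\|r_{W,t}\|^2\le CJ\eta^4N^4\le CJ\epsilon.
$$

The last two steps use Lemma 1 and (12).

*Noise.* The kernel of $\mathsf A_W$ is $\alpha(1-\alpha)^t$ with $\alpha=1/(1+W)$. Its squared $\ell_2$ norm is $1/(2W+1)$. The kernel of $\mathsf K_W$ has no larger norm, since $|W\varsigma|\le|1+W\varsigma|$. Errors from different rounds are orthogonal. By Lemma 2, the second sum in (13) has total expected squared norm at most $C\sum_{k,i}v_{i,k}/W_i\le CJB\epsilon$.

*Initialization.* Direct calculation gives $(W\mathsf K_W\delta_0)_t=(1-\alpha)^{t+1}(1-\alpha(t+1))$. For $t\ge J$, its square is at most $4\exp(-T_a/(16W))$. By Cauchy–Schwarz and (11), the third sum in (13) has expected squared norm at most

$$
CB\sum_ip_i\exp\big(-T_a/(16W_i)\big).
$$

If $T_a\ge N\epsilon^{-3/4}$, the last sum is at most $C\sum_ip_i(W_i/T_a)^{4/3}\le C\epsilon$. Otherwise (7) gives $T_a\ge32N\log(1/\epsilon)/\sqrt{p_{\min}}$. The proof of Lemma 1 shows $p_i^2W_i^4\le16N^4$, so $W_i\le2N/\sqrt{p_{\min}}$ and every exponential is at most $\epsilon$. ∎

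### A.4 Descent of the Lyapunov Function

Put $L=L_1+rL_2$ and $K_y=\frac12+L^2/(2\mu_g^2)$. Define

$$
V(w)=\Phi(x)-\inf\Phi+\tfrac{K_y}2\|\tilde y\|^2+\tfrac12\|\tilde z\|^2.
$$

**Lemma 4 (Descent).** *We have $\|\nabla\Phi(x)\|\le C\|H(w)\|$. If $\beta$ is a sufficiently small constant, every moving step satisfies*

$$
V(w_{t+1})-V(w_t)\le-c\eta\|h_t\|+C\eta\|e_t\|+C\eta^2.
$$

*Proof.* Write $\gamma=\|\nabla\Phi(x)\|$ and $s=\|\tilde y\|+\|\tilde z\|$. Comparing $H(w)$ with $H(x,y^*,z^*)$ gives

$$
\|H_x-\nabla\Phi\|\le Ls,\qquad\|H_y\|\le L\|\tilde y\|,\qquad\langle\tilde y,H_y\rangle\ge\mu_g\|\tilde y\|^2,
$$

$$
\|H_z-\nabla^2_{yy}G(x,y)\tilde z\|\le L\|\tilde y\|.
$$

These inequalities bound $\|\tilde y\|$, $\|\tilde z\|$ and $\gamma$ in turn by $C\|H\|$. They also give $\|H\|\le C(\gamma+s)$.

Let $\Xi=(\beta\nabla\Phi,K_y\tilde y,\tilde z)$, so that $\|\Xi\|\le C\|H\|$. The Lipschitz properties of $\nabla\Phi$, $y^*$ and $z^*$, with nonexpansiveness of $\mathcal P_r$, give

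$$
V(w_{t+1})-V(w_t)\le-\eta\langle\Xi,\hat h\rangle+C_0\beta\eta s+C\eta^2.
$$

The constants here are independent of $\beta\le1$. By the choice of $K_y$,

$$
\langle\Xi,H\rangle-C_0\beta s\|H\|\ge\beta\gamma^2+\frac{\mu_g}4s^2-C\beta s(\gamma+s).
$$

For small $\beta$, the right side is at least $\frac\beta2(\gamma^2+s^2)\ge c\|H\|^2$.

If $H\ne0$, then $\|\hat h-H/\|H\|\|\le2\|e_t\|/\|H\|$. So the change in $V$ is at most $-c\eta\|H\|+C\eta\|e_t\|+C\eta^2$. This also holds if $H=0$, since then $\Xi=0$ and $s=0$. Finally, use $\|H\|\ge\|h_t\|-\|e_t\|$. ∎

### A.5 Proof of Theorem 1

Let $\mathcal E^2=\langle\|e\|^2\rangle/\epsilon$. Lemma 3 gives $\mathbb E\mathcal E^2\le CB$.

The step lengths of all moving steps sum to a number in $[\frac18\epsilon^{-1/2},\frac14\epsilon^{-1/2}]$, and each is at most $\sqrt\epsilon$. Hence $\sum\eta\|e_t\|\le\mathcal E$ and $\sum\eta^2\le1$. Summing Lemma 4 and using $V\ge0$ gives, on every sample path,

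$$
\max_tV(w_t)\le C(1+\mathcal E),\qquad\langle\|h\|\rangle\le C(1+\mathcal E)\sqrt\epsilon.
$$

The first inequality implies $B\le C(1+\sqrt B)$. Since $B$ is finite, $B\le C$, and so $\mathbb E\mathcal E^2\le C$.

By Markov's inequality, the steps eligible for output carry at least half of the weight. Therefore

$$
\mathbb E\|\nabla\Phi(\hat x)\|^2\le C\,\mathbb E\big[\langle\|h\|\rangle^2+\langle\|e\|^2\rangle\big]\le C\epsilon.
$$

For a single phase, $N\ge\omega$ and $R_1\ge2$ show that the right side of (7) is at most $3R_1$. ∎

## B Analysis of the Lower Bound

In this section all constants are absolute. Put $\lambda=\mathcal S^{-1/7}$, so that $\lambda M\le1$ by (8).

The instance is a chain of gates. Opening a gate requires a constant fraction, by weight, of certain hidden directions, which we call keys. Each speed class holds its own keys, and these change along the chain at a rate matched to that class. Each phase has its own segment of the chain.

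### B.1 Speed Classes

Fix a phase $a$. For $j\in\mathbb Z$, let $I_j=\{i:2^j\le c_i<2^{j+1}\}$ and $\pi_j=\sum_{i\in I_j}p_i$. Define

$$
\mathcal V=\Big[\sum_j(2^j\pi_j^{3/2})^{4/5}\Big]^{5/4},\qquad\alpha_j=\big(2^j\pi_j^{3/2}/\mathcal V\big)^{2/5}.
$$

Thus $\sum_j\alpha_j^2=1$. Retain the classes $\mathcal J_a=\{j:\pi_j>0,\ \alpha_j\ge\pi_j/2\}$, and give them the scales $\ell_j=\sqrt{2\alpha_j/\pi_j}\in[1,M]$. Classes of different phases are treated as different labels.

**Lemma 5 (Class Sums).** *We have $|\mathcal J_a|\le CM$ and, with sums over $\mathcal J_a$,*

$$
\sum_j\alpha_j^2\ge\frac34,\qquad\sum_j\frac{\alpha_j}{\ell_j}\le C,\qquad22\sum_j\alpha_j^2\ell_j^5\pi_j2^{-j}\le C_1S_a.
$$

*Proof.* The discarded classes have $\sum\alpha_j^2\le\frac14\sum\pi_j^2\le\frac14$.

Put $t_j=\alpha_j\ell_j^3=2^{j+3/2}/\mathcal V$. Distinct $t_j$ differ by a factor of at least two, and all lie in $[M^{-2},M^3]$. This bounds $|\mathcal J_a|$. Since $\alpha_j\le1\le\ell_j$, we have $\alpha_j/\ell_j\le\min\{t_j,t_j^{-1/3}\}$, which has a bounded sum.

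Finally, $\alpha_j^2\ell_j^5\pi_j2^{-j}=2^{5/2}\alpha_j^2/\mathcal V$, so it suffices to show $1/\mathcal V\le CS_a$. By (10) and Minkowski's inequality in $\ell^{6/5}(\mathbb Z)$,

$$
S_a^{-4/5}\le\sum_{j\in\mathbb Z}\Big(\sum_{k\ge0}2^{-2k/3}\,2^{2(j+k)/3}\pi_{j+k}\Big)^{6/5}\le C\mathcal V^{4/5}.\qquad∎
$$

### B.2 The Hard Objective

Divide $\{1,\dots,K\}$ into consecutive intervals $\mathcal B_1,\mathcal G_1,\dots,\mathcal B_A,\mathcal G_A$ with

$$
|\mathcal B_a|=13M,\qquad|\mathcal G_a|=K_a:=\big\lceil16C_1\lambda^4S_aT_a+8M\log(8A)\big\rceil.
$$

By (8), $K\le C\lambda^{-3}$. The variables are a scalar clock $s$ and a vector $q\in\mathbb R^D$ with three kinds of coordinates:

- *links* $v_1,\dots,v_K$, with the convention $v_0=2$;
- *passes* $o_1,\dots,o_A$;
- *keys* $u_{j,l}$, for each $a$, each $j\in\mathcal J_a$ and each $l\in\{\lfloor k/\ell_j\rfloor:k\in\mathcal G_a\}$.

Lemma 5 gives $D\le CMK\le C\lambda^{-4}$. Fix the following $C^\infty$ functions:

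- $\psi$ is nondecreasing, zero on $(-\infty,\frac12]$ and one on $[1,\infty)$.
- $\phi$ is odd and nondecreasing, equals the identity on $[-2,2]$, is constant on $[3,\infty)$, and satisfies $|\phi|\le3$. Put $\phi_+=\phi+3$.
- $\chi$ takes values in $[0,1]$, equals one on $[-4,4]$, and vanishes outside $(-5,5)$.
- $\vartheta(t)=\int_0^{-t}\psi$. It is nonnegative, vanishes for $t\ge-\frac12$, and has slope $-1$ for $t\le-1$.

Define the gates by $\Gamma_k=1$ for $k\in\mathcal B_a$, and

$$
\Gamma_k=\psi\Big(2\sum_{j\in\mathcal J_a}\alpha_j^2\,\psi(u_{j,\lfloor k/\ell_j\rfloor})\Big)\quad\text{for }k\in\mathcal G_a.
$$

The objective is $\Psi=C_2(\Psi_1+\Psi_2)+\Psi_3+\Psi_4+\Psi_5$, where

$$
\begin{aligned}
\Psi_1&=s+2\vartheta(s)-2\sum_{k=0}^K\phi_+(s-k)\,\psi(v_k-1),\\
\Psi_2&=\sum_{\iota=1}^D\vartheta(q_\iota)-\sum_a\sum_{k\in\mathcal B_a}\psi(v_k-1)\,\phi_+(o_a/M),\\
\Psi_3&=-\sum_{k=1}^{K-1}\psi(v_{k+1})\,\phi_+(v_k),\\
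\Psi_4&=-\sum_{k=1}^K\chi(s-k)\,\psi(v_{k-1}-1)\,\Gamma_k\,\phi_+(v_k),\\
\Psi_5&=-\sum_a\psi(o_a/M)\sum_{j\in\mathcal J_a}\sum_l\alpha_j\,\chi(s/\ell_j-l)\,\phi(u_{j,l}).
\end{aligned}
$$

The terms of $\Psi_5$ from phase $a$ vanish unless $s$ is within $6M$ of $\mathcal G_a$. Near any $s$, therefore, at most one phase contributes, with at most 11 keys per class. At most 11 terms of $\Psi_4$ contribute there.

By Lemma 5, the partial derivatives of $\Psi_4+\Psi_5$ in $s$ and in each $o_a$ are bounded by an absolute constant. Choose $C_2$ so that this constant is at most $C_2-1$.

**Lemma 6 (Regularity).** *We have $\Psi(0)-\inf\Psi\le CK$, $\|\nabla\Psi\|\le C\sqrt D$, and $\|\nabla^2\Psi\|,\|\nabla^3\Psi\|\le C$.*

*Proof.* The gap bound follows from $\Psi(0)\le0$, $s+2\vartheta(s)\ge-1$, and $\sum_{j\in\mathcal J_a}\alpha_j\le CM$. Every first partial derivative is bounded, which gives the gradient bound.

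For orders two and three, recall that a diagonal tensor has operator norm at most its largest absolute entry. The derivatives of $\sum_\iota\vartheta(q_\iota)$ are diagonal with bounded entries. So are the derivatives of $\Psi_1$, $\Psi_2$ and $\Psi_5$ taken only in links and keys. The remaining derivatives are bounded as follows.

- In $\Psi_1$, a derivative in $s$ leaves a bounded number of terms.
- In the second sum of $\Psi_2$, different phases use disjoint variables. A derivative in $o_a$ multiplies each of $13M$ bounded terms by $1/M$.
- In $\Psi_3$, each variable occurs in at most two terms.
- In $\Psi_4$, each of the 11 contributing terms has bounded derivatives, because $\sum_j\alpha_j^2\le1$.
- In $\Psi_5$, derivatives involving $s$ or $o_a$ total at most $C\sum_j\alpha_j/\ell_j\le C$. ∎

**Lemma 7 (Large Gradient).** *Let $\mathcal I=\{\iota:q_\iota\le2M,\ \partial_\iota\Psi<0\}$. If $v_K<2$, then*

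$$
(\partial_s\Psi)^2+\sum_{\iota\in\mathcal I}(\partial_\iota\Psi)^2\ge\frac14.
$$

*Proof.* Suppose the inequality fails. Every summand of $\Psi$ is nonincreasing in every link and key. Every summand outside $\Psi_5$ is also nonincreasing in every pass. If $q_\iota\le-1$, the term $C_2\vartheta(q_\iota)$ therefore forces $\partial_\iota\Psi\le-1$. So all $q_\iota>-1$.

If $1\le k<K$, $v_{k+1}\ge1$ and $v_k\le2$, then $\Psi_3$ forces $\partial_{v_k}\Psi\le-1$, which is excluded. Now let $k$ be the first index with $v_k<2$. By induction, all later links are below one.

If $s\le k+1$, then either $s\le-1$ or $s$ is within distance two of one of $0,\dots,k-1$. In both cases $\partial_s\Psi_1\le-1$. If $s\ge k+3$, then $\partial_s\Psi_1=1$. By the choice of $C_2$, either possibility gives $|\partial_s\Psi|\ge1$. Hence $|s-k|<3$.

We claim that $\Gamma_k=1$. This is immediate for $k\in\mathcal B_a$, so let $k\in\mathcal G_a$. All links in $\mathcal B_a$ are at least two. If $o_a\le M$, then $\partial_{o_a}\Psi\le-13C_2+C_2-1\le-1$. Thus $o_a>M$ and $\psi(o_a/M)=1$.

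For $j\in\mathcal J_a$ and $l=\lfloor k/\ell_j\rfloor$, we have $|s/\ell_j-l|\le4$. So $u_{j,l}<1$ implies $\partial_{u_{j,l}}\Psi\le-\alpha_j$. The classes with $u_{j,l}<1$ must therefore have $\sum\alpha_j^2<\frac14$. By Lemma 5, the others have $\sum\alpha_j^2>\frac12$, which proves the claim.

The $k$th term of $\Psi_4$ now forces $\partial_{v_k}\Psi\le-1$, a contradiction. ∎

### B.3 Client Objectives and Oracles

For a key of phase $a$, define

$$
\Psi_{j,l}=-\alpha_j\ell_j\,\psi(o_a/M)\,\chi(s/\ell_j-l)\,\phi(u_{j,l}/\ell_j).
$$

When $|u_{j,l}|\le2$, this equals the corresponding term of $\Psi_5$. Since $\ell_j\le M$ and $\alpha_j=\pi_j\ell_j^2/2$,

$$
\|\nabla^k\Psi_{j,l}\|\le C\pi_j\ell_j^{3-k},\qquad k=1,2,3. \tag{14}
$$

A sample is a table $b$ of independent coins $b_{j,l}\sim\mathrm{Bernoulli}(\varkappa_j)$, where $\varkappa_j=(\lambda\ell_j)^4\le1$. Client $i$ receives

$$
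\Psi^i(\cdot\,;b)=\Psi+\sum_{j,l}\Big(\frac{\mathbf 1\{i\in I_j\}\,b_{j,l}}{\pi_j\varkappa_j}-1\Big)\Psi_{j,l}. \tag{15}
$$

Then $\sum_ip_i\mathbb E\Psi^i=\Psi$. By (14) and the bound on contributing terms, $\|\nabla^k(\mathbb E\Psi^i-\Psi)\|\le CM^{3-k}$ for $k=1,2,3$. The variance of $\nabla\Psi^i$ is at most $C\max_j\ell_j^4/\varkappa_j=C\lambda^{-4}$.

Let $U\in\mathbb R^{d\times D}$ have orthonormal columns. For $x'\in\mathbb R^d$, put

$$
\kappa=(1+\|x'\|^2/\rho^2)^{-1/2},\qquad\Pi(x')=\kappa x',\qquad\Lambda=5+2\sup\|\nabla\Psi\|.
$$

Define

$$
\hat\Psi^i(s,x';b)=\Psi^i\big(s,U^\top\Pi(x');b\big)+\Lambda\sqrt{\rho^2+\|x'\|^2},
$$

and define $\hat\Psi$ from $\Psi$ in the same way. The Jacobian of $\Pi$ is $\kappa(I-\Pi\Pi^\top/\rho^2)$, of norm at most one. The second and third derivatives of $\Pi$ and of the square root are $O(1/\rho)$ and $O(1/\rho^2)$, uniformly in $d$. For sufficiently large $\rho$, all the derivative bounds above therefore persist up to constants. The gap bound persists because the added term is smallest at $x'=0$.

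The bilevel instance, started at the origin, is

$$
f_i(x,y;b)=c_0\lambda^3\hat\Psi^i(x/\lambda;b),\qquad g_i(x,y)=y^2/2.
$$

Recall that $\lambda^3K\le C$, $\lambda^2\sqrt D\le C$ and $\lambda M\le1$. A small absolute $c_0$ therefore gives all the constants stated in Theorem 2. Also $\Phi(x)=c_0\lambda^3\hat\Psi(x/\lambda)$.

**Lemma 8 (Gradient after Embedding).** *For sufficiently large $\rho$, independent of $d$, if $q=U^\top\Pi(x')$ has $v_K<2$, then $\|\nabla\hat\Psi(s,x')\|\ge\frac14$.*

*Proof.* If $\|x'\|\ge\rho$, the gradient has norm at least $\Lambda/\sqrt2-\Lambda/2\ge1$. Otherwise $\kappa\ge1/\sqrt2$, and

$$
\nabla_{x'}\hat\Psi=\kappa U\nabla_q\Psi+\kappa'\Pi(x')\quad\text{for some }0\le\kappa'\le\frac{3\Lambda}{2\rho}.
$$

For $\iota\in\mathcal I$, the component along column $\iota$ of $U$ is at most $-|\partial_\iota\Psi|/\sqrt2+3\Lambda M/\rho$. Lemma 7 then gives

$$
\|\nabla\hat\Psi\|\ge\frac1{2\sqrt2}-\frac{3\Lambda M\sqrt D}{\rho}.
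$$

This is at least $\frac14$ once $\rho\ge30\Lambda M\sqrt D$. ∎

### B.4 Proof of Theorem 2

Draw $U$ uniformly at random. We compare the actual run with an ideal run in which the columns of $U$ are revealed gradually.

**The ideal run.** Gates in $\mathcal B_a$ are always *open*. A gate $k\in\mathcal G_a$ is open when the classes whose key $u_{j,\lfloor k/\ell_j\rfloor}$ has been revealed have $\sum\alpha_j^2>\frac14$. Coordinates are revealed by three rules.

1. Link $v_k$ is revealed as soon as gates $1,\dots,k$ are open.
2. Pass $o_a$ is revealed together with the first link of $\mathcal B_a$.
3. Suppose client $i$ makes a call with clock value $s$. For each revealed $o_a$, the call exposes the coins $b_{j,l}$ of its sample with $j\in\mathcal J_a$, $i\in I_j$ and $|s/\ell_j-l|\le5$. A key is revealed if its exposed coin equals one.

After applying these rules, the ideal oracle answers with all unrevealed coordinates of $q$ set to zero.

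**Coupling.** Suppose that all unrevealed coordinates of a query lie in $(-\frac12,\frac12)$. We check that (15) is locally independent of them.

- On these coordinates, $\vartheta$ and the factors $\psi$ vanish.
- If $v_k$ is unrevealed, so is $v_{k+1}$, so the $k$th term of $\Psi_3$ vanishes. Also $v_{k-1}$ is unrevealed or gate $k$ is closed, so the $k$th term of $\Psi_4$ vanishes.
- If $o_a$ is unrevealed, so are the links of $\mathcal B_a$, and every term containing $o_a$ vanishes.
- For an unrevealed key, its term in $\Psi_5$ cancels against $-\Psi_{j,l}$ in (15). The remaining multiple of $b_{j,l}\Psi_{j,l}$ is zero near the query by rule 3.

The actual and ideal answers therefore agree, in derivatives of every order. By rule 3, the ideal answers also do not depend on unexposed coins.

In the ideal run, each column of $U$ can be sampled at the moment it is revealed. Given the history, an unrevealed column is uniform on the unit sphere orthogonal to the revealed ones. Since $\|\Pi\|\le\rho$, Chebyshev's inequality bounds the probability that its coordinate leaves $(-\frac12,\frac12)$ by $4\rho^2/(d-D)$.

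The expected number of calls is finite. Choose $d$ so that a union bound over columns, calls and the output totals at most $\frac14$. With probability at least $\frac34$, the runs then coincide and all unrevealed coordinates of the output are below $\frac12$.

**Counting keys.** In the ideal run, let

$$
Z_a=\sum_{k\in\mathcal G_a}\sum_{j\in\mathcal J_a}\alpha_j^2\,\mathbf 1\{u_{j,\lfloor k/\ell_j\rfloor}\text{ is revealed during phase }a\}.
$$

Condition on all budgets. For $j\in\mathcal J_a$, let $n_j$ be the total budget of $I_j$ in phase $a$. During this phase, at most $11n_j$ new coins of class $j$ are exposed. We may read them from an i.i.d. sequence reserved for that class and phase. Each key serves at most $2\ell_j$ gates. Thus $Z_a$ is bounded by a weighted sum of independent binomials:

$$
Z_a\le\hat Z_a=\sum_j2\ell_j\alpha_j^2\,\mathrm{Bin}(11n_j,\varkappa_j).
$$

Let $\mu_a$ be the conditional mean of $\hat Z_a$. Since $\mathbb En_j=T_a\sum_{i\in I_j}p_i/c_i\le T_a\pi_j2^{-j}$, Lemma 5 gives $\mathbb E\mu_a\le C_1\lambda^4S_aT_a$.

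The variable $\mu_a$ is a sum of $T_a$ i.i.d. nonnegative linear combinations of the counts. By (3) and the triangle inequality in $L^2$, each has standard deviation at most $\sqrt{\omega_a/p_{\min}}$ times its mean. Hence

$$
\Pr(\mu_a>2\mathbb E\mu_a)\le\frac{\omega_a}{p_{\min}T_a}.
$$

Each coin has weight at most $2M$ in $\hat Z_a$. The conditional mean of $\exp(\hat Z_a/(2M))$ is therefore at most $\exp(\mu_a/M)$, and

$$
\Pr\big(\hat Z_a>2\mu_a+2M\log(8A)\big)\le\frac1{8A}.
$$

By (8) and the definition of $K_a$, with probability at least $\frac34$ we have $Z_a\le K_a/4$ for all $a$.

**Conclusion.** On this event, we show by induction that some gate of $\mathcal G_a$ is closed at the end of phase $a$. No key of $\mathcal G_a$ is revealed before phase $a$. For $a=1$ this is trivial, and for $a>1$ the induction hypothesis keeps $o_a$ unrevealed until then. Opening every gate of $\mathcal G_a$ by the end of phase $a$ would therefore require $Z_a>K_a/4$.

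So $v_K$ is never revealed. Combining this with the coupling and Lemma 8, we get $\|\nabla\Phi(\hat x)\|\ge c_0\lambda^2/4$ with probability at least $\frac12$. Some fixed $U$ thus satisfies

$$
\mathbb E\|\nabla\Phi(\hat x)\|^2\ge\frac{c_0^2\lambda^4}{32}=\frac{c_0^2}{32}\,\mathcal S^{-4/7}.\qquad∎
$$

## C Proofs of the Corollaries

*Proof of Corollary 1.* We have $N\le1+(1/S+\omega)/\epsilon$, so

$$
R_1=O\big((1/S+\omega)\epsilon^{-7/4}+\epsilon^{-1}\big).
$$

Take $\epsilon$ to be a sufficiently large absolute multiple of the bracket in (9). If $\epsilon\le1$, then $T\ge3R_1$ and Theorem 1 applies. Otherwise return $x^{(0)}$ and use $\|\nabla\Phi\|\le C$. ∎

*Proof of Corollary 2.* In this proof, $O(\cdot)$, $o(\cdot)$ and $\asymp$ may depend on the weights and the family of laws.

(a) Take $\epsilon=(2/\mathcal S)^{4/7}\asymp T^{-4/7}$. By (4), $R_a=\epsilon^{-7/4}/S_a+O(\epsilon^{-3/2})$, which is at most $\mathcal S/S_a$ for large $T$. Thus $\sum_aT_a/R_a\ge1$. The right side of (7) is $O(T^{4/7}\log T)=o(T^{3/5})$, so Theorem 1 applies.

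For the lower bound, $A\le T^{2/5}$ gives $A\log(8A)=o(T^{3/7})$ and $\sum_a\omega_a/T_a=O(T^{-1/5})$. So (8) holds for large $T$.

(b) Let $h$ be the period, and merge each period into one round. This gives a single phase of $T'=T/h\ge T^{3/5}$ rounds. Its throughput is $S'\asymp h$, and independence of the rounds gives $\omega'=O(1/h)$. By homogeneity of (2), $S'T'=S(\sum_t\nu^{(t)})$.

With $\epsilon=(4/(S'T'))^{4/7}$,

$$
R_1=T'/4+O\big(T^{4/7}+T^{6/7}/h\big)=T'/4+o(T').
$$

Theorem 1 therefore applies to MWFBO run on the merged rounds. Every admissible algorithm for the original schedule is admissible for the merged one, and (8) holds for large $T$. Theorem 2 gives the matching lower bound. ∎
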